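# How Well Can Comparison Pairs Be Chosen Before the Labels Arrive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels are expensive, and the pairs sent to annotators are often fixed in advance. Han, Goyal and Ma (2026) score such a selection by a trace criterion that depends on the unknown optimal policy. They show that plugging in the reference policy is nearly optimal when the two policies are close. This paper determines how far that guarantee can be improved.

We study realizable log-linear policies of dimension $d\ge2$ on finite pools, with Bradley–Terry labels, reward differences at most $R$, and KL strength $\beta$. Let $\kappa=e^{R/\beta}$. For $d\le\kappa+1$, the best worst-case ratio between an offline design's trace and the oracle trace is exactly
$$1+(d-1)\Big(\frac{\kappa-1}{\kappa+d-1}\Big)^2 .$$
For larger $d$, our upper and lower bounds differ by a factor of at most $81/80$. One convex program gives a design that meets the upper bound, whereas the plug-in design can lose $\cosh^2(R/2\beta)$ already in dimension two. As the budget grows, the lower bound also holds for the RLHF optimality gap of every estimator.

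Finally, suppose $R\le1$ and allow a pilot of $k$ labels in expectation. Up to absolute constants, the logarithm of the best ratio is then the smaller of its offline value and $d/(\beta^2k)$.

## 1 Introduction

Direct Preference Optimization (DPO) trains a policy from labeled pairs of completions (Rafailov et al., 2023). When only a few pairs can be labeled, their choice matters. Han, Goyal and Ma (2026), henceforth HGM, relate the optimality gap of the trained policy to
$$\operatorname{tr}\big(I(\theta^\star)\Sigma_D^{-1}\big).$$
Here $\Sigma_D$ is the covariance of the sampling design $D$, and $I(\theta^\star)$ is the Fisher matrix of the optimal policy. The minimizing *oracle design* depends on the unknown $\theta^\star$, so HGM use the *plug-in design*, which substitutes the reference parameter $\theta_0$.

Their Theorem 2 justifies this substitution near $\theta_0$. Its radius and its constant depend on a lower bound for the smallest Fisher eigenvalue. Post-training, however, can multiply a completion's probability by nearly $e^{R/\beta}$, which exceeds $22{,}000$ when $R=1$ and $\beta=0.1$. We ask what the best offline design can guarantee over this whole range, and how much feedback is needed to do better.

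**Contributions.** We give three results for realizable log-linear policies.

First, we find the optimal worst-case ratio to the oracle trace, exactly for $d\le\kappa+1$ and within a factor $81/80$ otherwise. The upper bound uses a new design. It involves no condition number, pool size or locality radius.

Second, we show that in the large-budget limit the same lower bound applies to the RLHF gap, for every offline selection rule and every estimator. DPO with our design matches our upper bound up to a factor $\cosh^2(R/2)$.

Third, for $R\le1$, we determine the order of the logarithm of the ratio at every expected pilot size. In particular, for small $\varepsilon$, reaching ratio $1+\varepsilon$ takes $\Theta(d/(\beta^2\varepsilon))$ pilot labels in the worst case.

### 1.1 Literature Review

The closest work on **comparison curation** is HGM, from which we take the model, the criterion and the plug-in design. Feng et al. (2025) adapt response sampling to the RLHF objective in iterative training. Kim et al. (2026) prove lower bounds for pairs sampled from the reference policy, and remove the dependence on coverage with a G-optimal design. Our lower bounds allow any choice of pairs and compare it with the best choice for the true reward.

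In **optimal experimental design**, our ratio is the reciprocal of a maximin efficiency (Dette, 1997; Harman, 2004). The equivalence theorem of Kiefer and Wolfowitz (1960) implies that the determinant-optimal design has ratio at most $d$; see also Mittal et al. (2025) on static versus adaptive designs. Our program builds on the classical ellipsoid duals of the trace and determinant criteria (Elfving, 1952; Pukelsheim, 1993). Pronzato et al. (2014) and Mariet and Sra (2017) interpolate between those criteria in a different way.

The diagonal case is **Neyman allocation**. There the Kantorovich constant $(\kappa+1)^2/4\kappa$ is a classical bound on the loss from misjudged standard deviations (Kish, 1976). Zhao (2023) shows that the optimal one-stage ratio is $2$ for two groups with unrestricted variances, which corresponds to $d=2$ and $\kappa\to\infty$ here. We know of no earlier sharp result in both parameters for general, noncommuting information matrices.

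**Two-stage designs** for trace criteria are analyzed by Chaudhuri et al. (2015) under regularity conditions, and by Zhao (2023) for two groups. Our pilot bounds have absolute constants and also cover pilots too small to bring the ratio near one.

## 2 Problem definition

**Policies and labels.** An *instance* consists of a full-support distribution on finitely many prompts $x$, a finite pool of completions for each prompt, features $\phi(x,y)\in\mathbb R^d$, and a reference parameter $\theta_0$. The policies on these pools are
$$\pi_\theta(y\mid x)\propto e^{\langle\theta,\phi(x,y)\rangle}.$$
Let $\mathcal E$ contain each within-prompt pair $e=(x,y,y')$ once, and put
$$g(e)=\beta\big(\phi(x,y)-\phi(x,y')\big),\qquad u_\theta(e)=\langle\theta-\theta_0,g(e)\rangle .$$
Each query of $e$ returns an independent Bernoulli label with mean $\sigma(u_{\theta^\star}(e))$, where $\sigma$ is the logistic function. By Lemma 1 of HGM, the KL-regularized optimality gap of a policy $\pi$ is
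$$\operatorname{Gap}(\pi)=\beta\,\mathbb E_x\operatorname{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\theta^\star}(\cdot\mid x)\big).$$

**Experiment design problem.** For a distribution $D$ on $\mathcal E$, define
$$\Sigma_D=\mathbb E_{e\sim D}\,g(e)g(e)^\top,\qquad I(\theta)=\mathbb E_x\operatorname{Cov}_{y\sim\pi_\theta(\cdot\mid x)}\phi(x,y).$$
The trace criterion and the ratio to the oracle are
$$T(\theta,D)=\operatorname{tr}\big(I(\theta)\Sigma_D^{-1}\big),\qquad \rho(\theta,D)=\frac{T(\theta,D)}{\min_{D'}T(\theta,D')}.$$
We set $T=\infty$ when $\Sigma_D$ is singular.

**Notation.** We write $\mathrm{Id}$ for the identity, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of singular values.

### 2.1 Regularity assumptions

**Assumption 1 (Identifiability).** The vectors $g(e)$ span $\mathbb R^d$, and $d\ge2$.

Thus $d$ is the identifiable dimension, and $I(\theta)\succ0$ for every $\theta$.

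**Assumption 2 (Bounded reward differences).** For a known $R>0$,
$$\theta^\star\in\Theta_R:=\{\theta:\ |u_\theta(e)|\le R\text{ for all }e\in\mathcal E\}.$$

The set $\Theta_R$ is convex and compact. Both assumptions hold throughout. We write $B=R/\beta$ and $\kappa=e^B$.

## 3 Main results

**Definition 1 (Price of curation).** A *rule with pilot size $k$* queries pairs sequentially, stops, and outputs a design $\widehat D$. It may be adaptive and randomized. Its expected number of labels is at most $k$ under every $\theta^\star\in\Theta_R$. For fixed $d,R,\beta$, let
$$\mathcal P_k=\sup_{\text{instances}}\ \inf_{\text{rules}}\ \sup_{\theta^\star\in\Theta_R}\mathbb E\,\rho(\theta^\star,\widehat D).$$

Offline curation is the case $k=0$. Define
$$\Psi(j)=1+(j-1)\Big(\frac{\kappa-1}{\kappa+j-1}\Big)^2=\frac{j(\kappa^2+j-1)}{(\kappa+j-1)^2},\qquad C(d,\kappa)=\Psi\big(\min\{d,\kappa+1\}\big).$$
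The two expressions for $\Psi$ show that $\frac14\min\{d,\kappa+1\}\le C(d,\kappa)\le\min\{d,\kappa+1\}$.

**Theorem 1 (Offline curation).** Let $j=\min\{d,\lfloor\kappa+1\rfloor\}$.

**(i) Upper bound.** On every instance, the design $D_{t^\star}$ of Section 3.1 satisfies
$$\rho(\theta^\star,D_{t^\star})\le C(d,\kappa)\qquad\text{for all }\theta^\star\in\Theta_R .$$

**(ii) Lower bound.** For every $\varepsilon>0$, there is an instance with $d$ prompts and two completions per prompt on which every offline rule satisfies
$$\sup_{\theta^\star\in\Theta_R}\mathbb E\,\rho(\theta^\star,\widehat D)\ge\Psi(j)-\varepsilon .$$

Consequently, $\mathcal P_0=C(d,\kappa)$ if $d\le\kappa+1$ or if $\kappa$ is an integer. In all cases, $\frac{80}{81}C(d,\kappa)\le\mathcal P_0\le C(d,\kappa)$.

The proof is in Appendix A and has three steps.

**Step 1: A bound for the oracle.** After whitening, it suffices to consider Fisher matrices $\mathrm{Id}+(\kappa^2-1)P$ with $P$ a projection. Any ellipsoid enclosing the comparison vectors gives a lower bound on the oracle trace. The bound contains an extra term that measures how far $P$ is from commuting with the ellipsoid's matrix.

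**Step 2: Upper bound for the design.** The optimality conditions of our program bound the design's trace. The extra term from Step 1 pays for the lack of commutativity, and what remains is a quadratic inequality in one variable.

**Step 3: Lower bound for any design.** Each of $j$ prompts has one rare completion. The reward promotes one of these and suppresses the rest. An offline design cannot know which prompt will matter.

The upper bound in HGM's Theorem 1 carries a factor $d$, which is as large as the ratio studied here. We therefore transfer Theorem 1 to the RLHF gap directly. Let
$$F_D(\theta)=\mathbb E_{e\sim D}\,\sigma'(u_\theta(e))\,g(e)g(e)^\top,\qquad V(\theta,D)=\tfrac\beta2\operatorname{tr}\big(I(\theta)F_D(\theta)^{-1}\big),$$
and let $V^\star(\theta)=\min_DV(\theta,D)$.

**Theorem 2 (RLHF optimality gap).**

**(i) Upper bound.** Fix an instance and a design with $\Sigma_D\succ0$. Let $\hat\pi_n$ be the DPO policy fitted over $\Theta_{2R}$ on $n$ i.i.d. comparisons from $D$. Then $n\,\mathbb E\operatorname{Gap}(\hat\pi_n)\to V(\theta^\star,D)$ uniformly on $\Theta_R$. Moreover,
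$$V(\theta^\star,D_{t^\star})\le\cosh^2(R/2)\,C(d,\kappa)\,V^\star(\theta^\star).$$

**(ii) Lower bound.** On the instance of Theorem 1(ii), consider any procedure that selects its $n$ pairs before seeing labels and then outputs any policy $\tilde\pi_n$. It satisfies
$$\liminf_{n\to\infty}\ \sup_{\theta^\star\in\Theta_R}\frac{n\,\mathbb E\operatorname{Gap}(\tilde\pi_n)}{V^\star(\theta^\star)}\ge\Psi(j)-\varepsilon .$$

The proof is in Appendix B. For $R\le1$, the factor $\cosh^2(R/2)$ is below $1.28$, however small $\beta$ is.

### 3.1 Sampling policy design

Put $z_e=I(\theta_0)^{-1/2}g(e)$. For $t\in[0,1]$, consider the convex program
$$\max_{A\succeq0}\ \log\det\Big(tA+(1-t)\frac{\operatorname{tr}A}{d}\,\mathrm{Id}\Big)\quad\text{subject to}\quad\|Az_e\|_2^2\le1\ \ (e\in\mathcal E).\tag{1}$$
Let $D_t$ be any vector of optimal Lagrange multipliers for the edge constraints, normalized to sum to one. Theorem 1 uses
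$$t^\star=\sqrt{\frac{(\kappa-1)\max\{\kappa+1-d,\,0\}}{(\kappa+1)(\kappa+d-1)}} .$$
The endpoints of this family are familiar.

**Proposition 1.** The design $D_0$ is a plug-in design, and $D_1$ maximizes $\det\Sigma_D$. For every $d\ge2$, the supremum of $\rho$ over instances and $\theta^\star\in\Theta_R$ is
$$\frac{(\kappa+1)^2}{4\kappa}=\cosh^2\Big(\frac R{2\beta}\Big)$$
for plug-in designs, and is $d$ for $D_1$.

The proof is in Appendix A.4. The better endpoint is within a constant factor of optimal, but for $d<\kappa+1$ neither attains $C(d,\kappa)$.

### 3.2 Pilot labels

**Theorem 3 (Price with a pilot).** Suppose $R\le1$ and $k>0$, and let
$$w=\min\Big\{\log C(d,\kappa),\ \frac{d}{\beta^2k}\Big\}.$$
Then
$$\frac{w}{224}\le\log\mathcal P_k\le192\,w .$$
The lower bound holds for every $R>0$.

The proof is in Appendix C. For $0<\varepsilon<\frac1{224}\log C(d,\kappa)$, ratio $e^\varepsilon$ therefore needs $k\ge d/(224\beta^2\varepsilon)$, and $k=192\,d/(\beta^2\varepsilon)$ suffices.

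The upper bound uses the plug-in design at a pilot estimate. Its analysis needs only moment bounds for one pair at a time, so the number of pairs does not enter.

## 4 Numerical examples

The table evaluates the worst-case formulas; it does not report training runs. The dimensions $12$ and $128$ occur in HGM's experiments. With $\beta=0.1$, the two values of $R/\beta$ correspond to $R=0.5$ and $R=1$.

| $R/\beta$ | $d$ | Plug-in $D_0$ | Determinant $D_1$ | Optimal $D_{t^\star}$ |
|---|---|---|---|---|
| 5 | 12 | 37.6 | 12 | 10.4 |
| 5 | 38 | 37.6 | 38 | 24.4 |
| 10 | 12 | 5507 | 12 | 11.99 |
| 10 | 128 | 5507 | 128 | 126.5 |

## 5 Discussion and Limitations

The results concern realizable log-linear policies, while HGM's local theorem also covers smooth nonlinear ones. They are worst-case statements, and the hard instances have lopsided reference policies. For noninteger $\kappa<d-1$, a factor of at most $81/80$ remains open.

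Theorem 2 is asymptotic and leaves a factor $\cosh^2(R/2)$. Theorem 3 concerns the trace of the design chosen after the pilot. Its upper bound labels pairs repeatedly, and its constants are not optimized.

## Appendix A. Proof of Theorem 1

Write $S_D=\mathbb E_{e\sim D}\,z_ez_e^\top$.

### A.1 Step 1: a bound for the oracle

For $\theta\in\Theta_R$, the function $y\mapsto\langle\theta-\theta_0,\phi(x,y)\rangle$ has oscillation at most $B$. Hence $\kappa^{-1}\le\pi_\theta/\pi_{\theta_0}\le\kappa$. Since $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$, the matrix
$$Q=\kappa\,I(\theta_0)^{-1/2}I(\theta)I(\theta_0)^{-1/2}$$
satisfies $\mathrm{Id}\preceq Q\preceq\kappa^2\mathrm{Id}$. Also $\kappa T(\theta,D)=\operatorname{tr}(QS_D^{-1})$.

We must show that $\operatorname{tr}(QS_{D_{t^\star}}^{-1})\le C(d,\kappa)\operatorname{tr}(QS_D^{-1})$ for every nonsingular design $D$. This inequality is linear in $Q$. Every matrix between $0$ and $\mathrm{Id}$ is a convex combination of orthogonal projections. We may therefore assume
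$$Q=\mathrm{Id}+(\kappa^2-1)P,\qquad P\text{ an orthogonal projection}.$$

**Lemma 1.** Let $A$ be feasible for (1). Put $\xi=\operatorname{tr}(AP)\ge0$ and $\chi=\frac12\|PA-AP\|_F^2$. Every nonsingular design $D$ satisfies
$$\operatorname{tr}(QS_D^{-1})\ge\big(\operatorname{tr}A+(\kappa-1)\xi\big)^2+(\kappa-1)^2\chi .$$
Moreover, $\operatorname{tr}(A^2P)\le\xi^2+\chi$.

*Proof.* Let $Y=Q^{1/2}A=A+(\kappa-1)PA$. Feasibility gives $\|S_D^{1/2}A\|_F^2\le1$, so
$$\|Y\|_*^2\le\|Q^{1/2}S_D^{-1/2}\|_F^2\,\|S_D^{1/2}A\|_F^2\le\operatorname{tr}(QS_D^{-1}).$$
The singular values of the exterior square $\wedge^2Y$ are the pairwise products of those of $Y$. Thus
$$\|Y\|_*^2-\|Y\|_F^2=2\|\wedge^2Y\|_*\ge2\operatorname{tr}(\wedge^2Y)=(\operatorname{tr}Y)^2-\operatorname{tr}(Y^2).$$
Since $\|Y\|_F^2-\operatorname{tr}(Y^2)=\frac12\|Y-Y^\top\|_F^2=(\kappa-1)^2\chi$, the first claim follows.

For the second, expand $\chi=\operatorname{tr}(A^2P)-\operatorname{tr}((PAP)^2)$. Because $PAP\succeq0$, we have $\operatorname{tr}((PAP)^2)\le\xi^2$. ∎

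### A.2 Step 2: upper bound for the design

Let $M(A)$ be the matrix inside the determinant in (1). The feasible set is compact, and a small multiple of $\mathrm{Id}$ is strictly feasible. So there is a maximizer $A$, and $M=M(A)\succ0$.

**Lemma 2.** Let $G=tM^{-1}+(1-t)\frac{\operatorname{tr}M^{-1}}d\,\mathrm{Id}$. Then $A\succ0$ and $S_{D_t}^{-1}=d\,AG^{-1}$.

*Proof.* Replacing a symmetric matrix by its matrix absolute value preserves the edge constraints and does not decrease $M$. Hence $A$ remains optimal when the constraint $A\succeq0$ is dropped.

The gradient of the objective is $G$. The Karush–Kuhn–Tucker conditions give multipliers $\lambda_e\ge0$, supported on active constraints, with
$$G=\sum_e\lambda_e\big(Az_ez_e^\top+z_ez_e^\top A\big).$$
Taking the trace against $A$ gives $2\sum_e\lambda_e=\operatorname{tr}(GA)=\operatorname{tr}(M^{-1}M)=d$. Therefore $S=S_{D_t}$ satisfies $AS+SA=2G/d$.

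Work in an eigenbasis of $A$, with eigenvalues $a_i$. There $G$ is diagonal and positive definite. The diagonal entries of the last equation give $a_iS_{ii}=G_{ii}/d$, so $a_i>0$. The off-diagonal entries then give $S_{il}=0$ for $i\ne l$. ∎

Multiplying all $z_e$ by one positive constant changes neither $D_t$ nor any ratio. We may thus assume $\operatorname{tr}A=d$. For $t<1$, set
$$\omega=t^2,\qquad K=\frac{\kappa^2-1}d,\qquad\gamma=\frac{\kappa-1}d,\qquad s=\sqrt{\frac{1+t(d-1)}{1-t}},$$
and let $W=\frac1d\sum_i(a_i-1)^2\in[0,d-1]$. Lemma 1 now reads
$$d^{-2}\operatorname{tr}(QS_D^{-1})\ge(1+\gamma\xi)^2+\gamma^2\chi .\tag{2}$$

The eigenvalues $\zeta_i=1+t(a_i-1)$ of $M$ have mean $1$, variance $\omega W$, and maximum at most $1+t(d-1)$. Their harmonic mean $h$ satisfies
$$1-h=\frac1d\sum_i\frac{(\zeta_i-h)^2}{\zeta_i}\ge\frac{\omega W}{1+t(d-1)} .$$
Since $G_{ii}=t/\zeta_i+(1-t)/h$, convexity of the reciprocal gives
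$$G_{ii}^{-1}\le t\zeta_i+(1-t)h\le1-\omega+\omega a_i-\frac{\omega W}{s^2}.$$
Multiply by $a_iQ_{ii}/d$ and sum over $i$. Using Lemma 2 and $\operatorname{tr}(A^2P)\le\xi^2+\chi$, we obtain
$$d^{-2}\operatorname{tr}(QS_{D_t}^{-1})\le1+K\xi(1-\omega+\omega\xi)+K\omega\chi+\frac{\omega W}{s^2}\big(s^2-1-K\xi\big).\tag{3}$$

**The case $d\le\kappa+1$.** Take $t=t^\star$ and write $\Psi=\Psi(d)$. We use three scalar facts, proved as Lemma 5 in Appendix D. By Lemma 5(c),
$$s^2-1-K\xi\le s^2-1-2s(s-1)\xi=s^2(1-\xi)^2-(s\xi-1)^2\le s^2(1-\xi)^2.$$
By Lemma 5(b) and $W\le d-1$, the last term of (3) is therefore at most $(\Psi-1)(1-\xi)^2$. Lemma 5(a) then bounds the right side of (3) by
$$\Psi(1+\gamma\xi)^2+K\omega\chi\le\Psi\big[(1+\gamma\xi)^2+\gamma^2\chi\big].$$
Comparison with (2) proves the claim.

**The case $d>\kappa+1$.** Here $t^\star=0$. For $t=0$ and any $d$, (2) and (3) bound the ratio by $f(\gamma\xi)$, where
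$$f(y)=\frac{1+(\kappa+1)y}{(1+y)^2}=\frac{(\kappa+1)^2}{4\kappa}\bigg[1-\Big(\frac{(\kappa+1)y-(\kappa-1)}{(\kappa+1)(1+y)}\Big)^2\bigg].\tag{4}$$
This is at most $(\kappa+1)^2/4\kappa=\Psi(\kappa+1)$. Theorem 1(i) follows. ∎

### A.3 Step 3: lower bound for any design

Take $d$ equally likely prompts, each with completions $0$ and $1$. Let $\phi(i,0)=0$ and let $\phi(i,1)=v_i$ be the $i$th coordinate vector. Set $\theta_{0,i}=\log p_i$ for numbers $p_i>0$. Then
$$\Theta_R=\theta_0+[-B,B]^d,\qquad I(\theta)=\tfrac1d\operatorname{diag}\big(\sigma'(\theta_i)\big),\qquad\Sigma_D=\beta^2\operatorname{diag}\big(D(i)\big).$$
By Cauchy–Schwarz, the oracle has $D(i)\propto\sqrt{\sigma'(\theta_i)}$. Hence
$$\rho(\theta,D)=\frac{\sum_i\sigma'(\theta_i)/D(i)}{\big(\sum_i\sqrt{\sigma'(\theta_i)}\big)^2}.\tag{5}$$
As $p\to0$, we have $\sigma'(\log p+b)=(1+o(1))\,pe^b$ uniformly in $|b|\le B$.

Take $p_i=p$ for $i\le j$ and $p_i=p^2$ otherwise. For $l\le j$, let $\theta^{(l)}-\theta_0$ equal $B$ in coordinate $l$ and $-B$ elsewhere. Uniformly in $D$,
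$$\frac1j\sum_{l\le j}\rho(\theta^{(l)},D)\ge(1-o(1))\,\frac{\kappa^2+j-1}{j(\kappa+j-1)^2}\sum_{i\le j}\frac1{D(i)}\ge(1-o(1))\,\Psi(j).\tag{6}$$
Taking expectations covers random designs, which proves Theorem 1(ii).

If $d\le\kappa+1$ or $\kappa$ is an integer, then $\Psi(j)=C(d,\kappa)$. Otherwise $j-1<\kappa<j$ and $j\ge2$. Since $\Psi(j)=f((\kappa-1)/j)$, equation (4) gives $\Psi(j)=(1-r^2)C(d,\kappa)$, where
$$0\le r=\frac{\kappa-1}{\kappa+1}\cdot\frac{\kappa+1-j}{\kappa+j-1}\le\frac{j-1}{(j+1)(2j-1)}\le\frac19 .$$
The first upper bound holds because both factors increase with $\kappa$. This gives the factor $80/81$. ∎

**Remark (Feature separation).** HGM also assume that each prompt's features separate every direction. To meet this condition, add completions with features $\delta v_1,\dots,\delta v_d$ to every prompt. As $\delta\to0$, each new comparison vector tends to an old one, up to sign, or to zero. The Fisher matrix tends to the one above with $p_i$ replaced by $p_i/(d+1)$.

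The function $T$ is jointly lower semicontinuous in $(\delta,D)$, and $\min_DT$ is upper semicontinuous in $\delta$. Applying (6) with a slightly smaller $R$ therefore gives the same lower bound on $\mathcal P_0$ under that assumption.

### A.4 Proof of Proposition 1

For $t=0$, Lemma 2 gives $\operatorname{tr}S_{D_0}^{-1}=d^2$. By (2) with $P=0$, this is the minimum over designs, so $D_0$ is a plug-in design. Strict convexity of $S\mapsto\operatorname{tr}S^{-1}$ shows that all plug-in designs have the same covariance. Their upper bound is (4).

For sharpness, take $p_1=p$, $p_2=\kappa^2p$ and $p_i=p^2$ for $i>2$. Let $\theta=\theta_0+(B,-B,0,\dots,0)$. Substituting $D(i)\propto\sqrt{\sigma'(\theta_{0,i})}$ in (5) and letting $p\to0$ gives $(\kappa+1)^2/4\kappa$.

For $t=1$, Lemma 2 gives $S_{D_1}^{-1}=dA^2$. Thus $\operatorname{tr}(S_{D_1}^{-1}S_D)\le d$ for every $D$. This implies both $\det S_D\le\det S_{D_1}$ and $S_D\preceq dS_{D_1}$, so the ratio is at most $d$.

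In the family (5), $D_1$ is uniform. With $p_1=p$, all other $p_i=p^2$, and $\theta=\theta_0$, its ratio tends to $d$. ∎

## Appendix B. Proof of Theorem 2

Since $\sigma'(u)=1/(4\cosh^2(u/2))$, on $\Theta_R$ we have
$$2\beta\,T(\theta,D)\le V(\theta,D)\le2\beta\cosh^2(R/2)\,T(\theta,D).\tag{7}$$
The second inequality is an equality when $|u_\theta(e)|=R$ for all $e$.

**(i)** The stated inequality follows from (7) and Theorem 1(i). For uniform convergence, it suffices to consider true parameters $\theta_n\to\theta$ in $\Theta_R$. Let $L_n$ be the empirical DPO loss, that is, the average negative log-likelihood. Let $\Delta_n=\hat\theta_n-\theta_n$.

Outside an event of exponentially small probability, every pair has empirical frequency at least $D(e)/2$. Then $L_n$ is strongly convex on $\Theta_{2R}$ with a fixed modulus, so $\|\Delta_n\|=O(\|\nabla L_n(\theta_n)\|)$. This gradient is an average of bounded, independent, centered vectors with covariance $F_D(\theta_n)$. As $\Theta_{2R}$ is bounded, $\mathbb E\|\Delta_n\|^4=O(n^{-2})$.

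Hence $\hat\theta_n$ is interior with probability tending to one. Expanding its first-order condition and applying the central limit theorem gives $\sqrt n\,\Delta_n\Rightarrow N(0,F_D(\theta)^{-1})$. Finally,
$$\operatorname{Gap}(\hat\pi_n)=\tfrac\beta2\Delta_n^\top I(\theta_n)\Delta_n+O(\|\Delta_n\|^3).$$
The fourth-moment bound allows passage to expectations.

**(ii)** We use the scalar van Trees inequality (Gill and Levit, 1995). Consider a smooth model with Fisher information $\mathcal I$. Let a $C^1$ prior density vanish at the ends of a compact interval and have finite Fisher information $J$. Then every estimator of a smooth function $\psi$ satisfies
$$\mathbb E(\hat\psi-\psi)^2\ge\frac{(\mathbb E\psi')^2}{\mathbb E\mathcal I+J}.$$

Let $D^{(n)}$ be the procedure's expected sampling frequencies, which do not depend on $\theta^\star$. Pass to a subsequence that attains the limit inferior and along which $D^{(n)}\to D$. Fix an interior point $\bar\theta$ of $\Theta_R$. On a small cube $U\subset\Theta_R$ around it, place a product of cosine-squared priors.

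Clipping $\tilde\pi_n(1\mid i)$ to the range of $\sigma(\theta_i)$ over $U$ can only reduce the gap. For $a,b$ in that range, Taylor's theorem gives
$$\operatorname{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\ge\frac{(a-b)^2}{2\max_U\sigma'(\theta_i)}.$$
Apply van Trees to $\psi=\sigma(\theta_i)$, conditionally on the other coordinates. The prior average of $n\,\mathbb E\operatorname{Gap}$ is at least
$$\frac\beta{2d}\sum_i\frac{(\mathbb E\sigma'(\theta_i))^2}{\max_U\sigma'(\theta_i)\,\big(\beta^2D^{(n)}(i)\,\mathbb E\sigma'(u_\theta(i))+J/n\big)} .$$
Let $n\to\infty$ and then shrink $U$ to $\bar\theta$. This expression tends to $V(\bar\theta,D)$, possibly infinite.

The function $V^\star$ is continuous, so the limit inferior in the theorem is at least $V(\bar\theta,D)/V^\star(\bar\theta)$. Now let $\bar\theta$ tend to a vertex $\theta^{(l)}$. By the equality case of (7), this ratio tends to $\rho(\theta^{(l)},D)$. Inequality (6) completes the proof. ∎

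## Appendix C. Proof of Theorem 3

Write $\eta=d/(\beta^2k)$ and $L=\log C(d,\kappa)$, so $w=\min\{L,\eta\}$. We have $C(d,\kappa)\le d$, and (4) gives $C(d,\kappa)\le\cosh^2(B/2)$. Hence
$$L\le\min\{\log d,\ B,\ B^2/4\}.\tag{8}$$

### C.1 Step 1: stability of the plug-in design

For $e=(x,y,y')$, let $p_e(\theta)=\beta^{-2}\Pr(x)\,\pi_\theta(y\mid x)\,\pi_\theta(y'\mid x)$. The pairwise formula for a covariance gives $I(\theta)=\sum_ep_e(\theta)\,g(e)g(e)^\top$.

**Lemma 3.** For each $\theta$ there is a distribution $\nu$ on $\mathcal E$ with the following property. For every $\hat\theta\in\mathbb R^d$ and every minimizer $\widehat D$ of $T(\hat\theta,\cdot)$,
$$\rho(\theta,\widehat D)\le\frac12\sum_e\nu_e\Big(\frac{p_e(\theta)}{p_e(\hat\theta)}+\frac{p_e(\hat\theta)}{p_e(\theta)}\Big).$$

*Proof.* Write $I,p_e$ for the quantities at $\theta$, and $\hat I,\hat p_e$ for those at $\hat\theta$. Let $\Sigma$ be the oracle covariance at $\theta$, and let $\hat\Sigma=\Sigma_{\widehat D}$. First-order optimality of $\hat\Sigma$ in the direction of $\Sigma$ gives
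$$\operatorname{tr}(\hat I\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1})\le\operatorname{tr}(\hat I\hat\Sigma^{-1})\le\operatorname{tr}(\hat I\Sigma^{-1}).$$
Apply Cauchy–Schwarz to the trace of the product of $\Sigma^{-1/2}I\hat I^{-1/2}$ and $\hat I^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$. This yields
$$\big(\operatorname{tr}(I\hat\Sigma^{-1})\big)^2\le\operatorname{tr}(I\hat I^{-1}I\Sigma^{-1})\,\operatorname{tr}(\hat I\Sigma^{-1}).$$
Next,
$$\sum_e\begin{pmatrix}p_e^2/\hat p_e&p_e\\p_e&\hat p_e\end{pmatrix}\otimes g(e)g(e)^\top\succeq0.$$
Its Schur complement gives $I\hat I^{-1}I\preceq\sum_e(p_e^2/\hat p_e)\,g(e)g(e)^\top$.

Set $\nu_e=p_e\,g(e)^\top\Sigma^{-1}g(e)/\operatorname{tr}(I\Sigma^{-1})$. We have shown that $\rho^2\le\mathbb E_\nu[p/\hat p]\,\mathbb E_\nu[\hat p/p]$. The arithmetic–geometric mean inequality finishes the proof. ∎

### C.2 Step 2: upper bound with a pilot

**Lemma 4.** Let $m\ge2d$ be an integer with $\ell:=2d/m\le\beta/4$. There is a rule with pilot size $4m\cosh^2(R/2)$ such that $\mathbb E\rho(\theta^\star,\widehat D)\le e^{12\ell/\beta^2}$ on $\Theta_R$.

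*Proof.* **Choice of pairs.** We use the exchange argument of Fedorov (1972); see also Madan et al. (2019). Choose comparison vectors $g_1,\dots,g_m$, with repetition, to maximize the determinant of $H=\sum_ig_ig_i^\top$. Replacing $g_i$ by any comparison vector $g$ cannot increase it, so
$$(1+g^\top H^{-1}g)(1-g_i^\top H^{-1}g_i)+(g^\top H^{-1}g_i)^2\le1.$$
Summing over $i$ gives $g^\top H^{-1}g\le d/(m-d+1)\le\ell$. The bound extends to the convex hull $\mathcal G$ of the vectors $\pm g(e)$.

**Labels.** We use inverse sampling, as in DeGroot (1959). Let $u_i$ be the true logit of the $i$th pair. Query it until a $1$ appears, and then afresh until a $0$ appears. The expected cost is
$$\frac1{\sigma(u_i)}+\frac1{\sigma(-u_i)}=4\cosh^2(u_i/2).$$
Attach an independent standard exponential variable to each query. Let $X_1$ and $X_0$ be their totals over the two runs. These totals are independent exponentials with rates $\sigma(u_i)$ and $\sigma(-u_i)$. Hence
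$$Y_i:=\log(X_0/X_1)=u_i+\epsilon_i,$$
where the $\epsilon_i$ are independent standard logistic variables. For $|a|\le\frac12$,
$$\mathbb Ee^{a\epsilon_i}=\prod_{r\ge1}(1-a^2/r^2)^{-1}\le e^{3a^2}.$$

**Estimate.** Put $\hat\theta=\theta_0+H^{-1}\sum_ig_iY_i$, and output a minimizer $\widehat D$ of $T(\hat\theta,\cdot)$. Let $\Delta=\hat\theta-\theta^\star$. For $g\in\mathcal G$, we have $\langle\Delta,g\rangle=\sum_ic_i\epsilon_i$ with $c_i=g^\top H^{-1}g_i$. These coefficients satisfy $|c_i|\le\ell$ and $\sum_ic_i^2\le\ell$. Since $2\ell/\beta\le\frac12$,
$$\mathbb E\exp\big(\pm2\langle\Delta,g\rangle/\beta\big)\le e^{12\ell/\beta^2}.\tag{9}$$

Fix $e=(x,y,y')$ and define $Z(y'')=\langle\Delta,\,2\phi(x,y'')-\phi(x,y)-\phi(x,y')\rangle$. Each $Z(y'')$ equals $2\langle\Delta,g\rangle/\beta$ for a fixed $g\in\mathcal G$. With $y''\sim\pi_{\theta^\star}(\cdot\mid x)$, Jensen's inequality gives
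$$\frac{p_e(\theta^\star)}{p_e(\hat\theta)}=\big(\mathbb E_{y''}e^{Z/2}\big)^2\le\mathbb E_{y''}e^{Z},\qquad\frac{p_e(\hat\theta)}{p_e(\theta^\star)}\le\mathbb E_{y''}e^{-Z}.$$
The distribution $\nu$ in Lemma 3 does not depend on the pilot. Taking expectations in that lemma and using (9) proves the claim. ∎

We now prove the upper bound of Theorem 3. If $L\le192\eta$, use no pilot. Theorem 1 then gives $\log\mathcal P_k\le L\le192w$.

Otherwise $w=\eta<L/192$. By (8) and $R\le1$, we have $d/k\le\min\{\beta,\frac14\}/192$. Take $m=\lfloor k/6\rfloor$. Then $m\ge k/8\ge2d$ and $\ell\le16d/k\le\beta/4$. Since $4\cosh^2(1/2)<6$, the rule of Lemma 4 has pilot size at most $k$. It gives $\log\mathcal P_k\le192\eta$. ∎

### C.3 Step 3: lower bound for any pilot

Use the instance of Appendix A.3 with all $p_i=p$. Fix $b\in(0,B]$ and let $q=1/(1+e^b)$. Independently for each $i$, let $\theta^\star_i-\theta_{0,i}$ equal $b$ with probability $q$ and $-b$ otherwise. Put $\tau_i=e^b$ in the first case and $\tau_i=1$ in the second. With $\mu=\mathbb E\tau_i$, direct calculation gives
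$$\operatorname{Var}\tau_i=\mu^2v,\qquad v:=\sinh^2(b/2).$$

The label distributions do not depend on $p$. As $p\to0$, the ratio (5) equals $(1+o(1))\sum_i\tau_i^2D(i)^{-1}/(\sum_i\tau_i)^2$, uniformly in $D$. A maximum of ratios is at least the ratio of the prior averages. Therefore
$$\mathcal P_k\ge\inf_{\text{rules}}\frac{\mathbb E\sum_i\tau_i^2/\widehat D(i)}{d^2\mu^2(1+v/d)}.\tag{10}$$

Fix a rule, and let $\mathcal H$ be its transcript, including its random seed. Let $P_i^\pm$ be the law of $\mathcal H$ given $\theta^\star_i-\theta_{0,i}=\pm b$. Define $\alpha_i=\int\sqrt{dP_i^+\,dP_i^-}$, and let $\bar\alpha$ be the average of the $\alpha_i$. Bayes' formula gives
$$\mathbb E\sqrt{\operatorname{Var}(\tau_i\mid\mathcal H)}=\mu\sqrt v\,\alpha_i.$$
By Cauchy–Schwarz conditionally on $\mathcal H$, followed by Jensen's inequality,
$$\mathbb E\sum_i\frac{\tau_i^2}{\widehat D(i)}\ge\Big(\sum_i\mathbb E\sqrt{\mathbb E[\tau_i\mid\mathcal H]^2+\operatorname{Var}(\tau_i\mid\mathcal H)}\Big)^2\ge d^2\mu^2(1+v\bar\alpha^2).$$
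The last step uses convexity of the Euclidean norm in $\mathbb R^2$.

Let $N_i$ count the labels requested on prompt $i$. The KL divergence between the two laws of one such label is $\beta b\tanh(\beta b/2)\le\beta^2b^2/2$. For two parameters differing only in coordinate $i$, Wald's identity shows that the divergence between transcripts is this quantity times the expectation of $N_i$ under the first parameter (see Kaufmann et al., 2016). Joint convexity of KL and $1-q\ge\frac12$ give
$$\operatorname{KL}(P_i^-\|P_i^+)\le\tfrac12\beta^2b^2\,\mathbb E[N_i\mid\tau_i=1]\le\beta^2b^2\,\mathbb EN_i .$$
By Jensen's inequality, $\alpha_i\ge\exp(-\frac12\operatorname{KL}(P_i^-\|P_i^+))$. Since $\sum_i\mathbb EN_i\le k$, a second application gives $\bar\alpha^2\ge e^{-b^2/\eta}\ge e^{-b^2/w}$. Substituting in (10),
$$\mathcal P_k\ge\frac{1+ve^{-b^2/w}}{1+v/d}\qquad\text{for every }b\in(0,B].\tag{11}$$

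If $w\le24$, take $b=\sqrt w/2$, which is at most $B$ by (8). Then $v\ge w/16$ and $e^{-b^2/w}\ge\frac34$. Since $d\ge2$,
$$\mathcal P_k\ge1+\frac v{4+2v}\ge1+\frac w{112}\ge e^{w/224}.$$

If $w>24$, take $b=w/2\le B$. By (8), $e^{w/2}/8\le v\le d$. Hence (11) gives $\mathcal P_k\ge e^{w/4}/16\ge e^{w/8}$. Neither case uses $R\le1$. ∎

## Appendix D. Technical lemma

**Lemma 5.** Let $2\le d\le\kappa+1$, $t=t^\star$ and $\Psi=\Psi(d)$. In the notation of Appendix A.2:

**(a)** For all $\xi$,
$$\Psi(1+\gamma\xi)^2=1+K\xi(1-\omega+\omega\xi)+(\Psi-1)(1-\xi)^2.$$
In particular, $K\omega\le\Psi\gamma^2$.

**(b)** $\omega(d-1)\le\Psi-1$.

**(c)** $K\ge2s(s-1)$.

*Proof.* Put $N=\kappa+d-1$.

(a) Both quadratics equal $\Psi$ at $\xi=0$ and $(\kappa^2+d-1)/d$ at $\xi=1$. Their leading coefficients are $\Psi\gamma^2$ and $K\omega+\Psi-1$. After multiplication by $dN^2/(\kappa-1)^2$, equality of these coefficients becomes the identity
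$$\kappa^2+d-1=\big(\kappa^2-(d-1)^2\big)+d(d-1).$$

(b) Since $d\ge2$,
$$\omega=\Big(\frac{\kappa-1}N\Big)^2\,\frac{\kappa^2-(d-1)^2}{\kappa^2-1}\le\Big(\frac{\kappa-1}N\Big)^2=\frac{\Psi-1}{d-1}.$$

(c) We have $1-\omega=2\kappa d/((\kappa+1)N)$, and $t\le(\kappa-1)/N$ by the proof of (b). Therefore
$$s^2-1=\frac{d(t+\omega)}{1-\omega}\le\frac{(\kappa-1)(2\kappa+2-d)}{2\kappa}.$$
The right side is at most $\kappa-1$, so $s\le\kappa$. It is also at most $K(\kappa+1)/(2\kappa)$, because $d(2\kappa+2-d)\le(\kappa+1)^2$. Thus
$$2s(s-1)=2(s^2-1)\frac s{s+1}\le2(s^2-1)\frac\kappa{\kappa+1}\le K.\qquad∎$$
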